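# Past the Generative Leap: Nearly Sharp Complexity of Learning Intersections of Half-Spaces under the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersection of $r$ half-spaces is a Gaussian multi-index model of generative leap at most two. For fixed $r$ it can be learned efficiently from $O(d)$ samples. We determine the dependence on $r$, up to $\log\log r$ factors in the exponent, for statistical query algorithms and low-degree polynomials. The algorithms of Klivans, O'Donnell and Servedio and of Vempala cost $r^{O(\log r)}$ at constant accuracy. We prove a lower bound of $r^{\Omega(\log r/(\log\log r)^3)}$. It holds with exactly Gaussian inputs and noiseless labels, and already for beating random guessing by a constant. The proof constructs a polytope whose low-order moments equal those of the exponential of a quartic, and places copies of it along a spherical design. The same construction gives the same statistical query lower bound for monotone DNF formulas with $r$ terms under the uniform distribution.

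## 1 Introduction

This paper concerns one family of Gaussian multi-index models.

**Definition 1.** The pair $(x,y)$ follows a *polytope model with $r$ facets* if $x\sim\gamma_d:=N(0,I_d)$ and
$$y=f(x)=\prod_{j=1}^r \mathbf 1(\langle w_j,x\rangle\le b_j)$$
for unknown $w_j\in\mathbb R^d$ and $b_j\in\mathbb R$. The task is to output a classifier $h$ with small error $\mathbb P[h(x)\ne y]$.

Damian, Lee and Bruna [DLB25] showed that one integer, the generative leap $k^\star$, governs the dependence on $d$ for every multi-index model with a fixed link. A polynomial-time algorithm finds the index space from $O(d^{1\vee k^\star/2})$ samples, and they give a low-degree lower bound with the same exponent $k^\star/2$. Polytope models have $k^\star\le2$, which puts them in the easiest class. The constants in that theory depend on the link, and [DLB25] leave open both the dependence on $r$ and the cost of learning end to end.

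For polytopes this is an old question. Fix a constant accuracy. With unlimited computation, $\tilde O(rd)$ samples suffice by the VC bound. Klivans, O'Donnell and Servedio [KOS08] learn in time $d^{O(\log r)}$. Vempala [Vem10] first finds the index space and obtains $\mathrm{poly}(d)\,r^{O(\log r)}$. *Can the dependence on the number of half-spaces be made polynomial?* To our knowledge, neither such an algorithm nor a superpolynomial lower bound was known.

We show that the answer is no for statistical query (SQ) algorithms and for low-degree polynomials (LDP). Both need $r^{(\log r)^{1-o(1)}}$ resources (Theorem 1), so the known exponent is nearly optimal. Polytope models therefore have a superpolynomial computational-statistical gap in these classes, which the generative leap does not detect. The argument also applies on the hypercube, where it shows that monotone DNF formulas cannot be learned with polynomial SQ complexity (Theorem 2).

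The usual route to such a bound hides a function whose low-order moments vanish. Convexity blocks this route. Conditioning on a polytope reduces the variance in every relevant direction, which is the reason that $k^\star\le2$. We let the moments of order two and four be visible, cancel the information in the higher ones, and then arrange that the visible moments do not depend on the secret.

**Related Works.** For multi-index models with few indices, [TDD+24] study sharp constants and [LM26] extend the leap to spherically symmetric inputs. For intersections of half-spaces, earlier hardness results use non-Gaussian inputs [KS09, DV21, Tie24] or adversarial label noise [DKPZ21, HSSV22]. The closest is [HSSV22], an SQ lower bound of $d^{\tilde\Omega(\log r)}$ for *agnostic* Gaussian learning. Its hard labels are only correlated with a polytope. Some neighboring problems did drop to polynomial time, including clustering separated Gaussian mixtures [LL22] and regression of positive sums of ReLUs at constant accuracy [DK24]. Those algorithms use the positivity of even moments, which our construction defeats.

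**Monotone DNF.** DNF formulas with $r$ terms are learnable under the uniform distribution in time $d^{O(\log r)}$ [Ver90]. The matching SQ lower bound [BFJ+94] uses parities, which are not monotone. Monotone DNF can be learned in time $\mathrm{poly}(d)\,r^{O(\log r)}$ [Ser04, Fel12], and random instances in polynomial time [JLSW11]. Feldman, Lee and Servedio [FLS11] proved superpolynomial SQ lower bounds for monotone formulas of depth three and four, and left depth two open.

**Borrowed techniques.** Moment matching in hidden subspaces comes from [DKS17]. Our random sets are two-level versions of Nazarov's polytope [Naz03] and Talagrand's DNF [Tal96], and the Gaussian one is a finite Ruelle cascade [Rue87]. We invert a convolution as in [HW55] and make moments exact by a topological argument as in [BRV13]. The passage from pairwise correlations to lower bounds follows [Szö09, FGR+17, BBH+21].

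**Notation.** Logarithms are natural. Constants in $O(\cdot)$ are absolute, and $o(1)$ is as $r\to\infty$. We write $U_\rho$ for the Gaussian noise operator. We use two standard forms of hypercontractivity [O'D14]:

- $\|U_\rho\phi\|_b\le\|\phi\|_a$ whenever $1<a\le b$ and $\rho^2\le(a-1)/(b-1)$.
- $\|P\|_b\le(b-1)^{t/2}\|P\|_2$ for $b\ge2$ and polynomials $P$ of degree at most $t$, in Gaussian space or on the hypercube.

**Paper outline.** Section 2 builds the basic set. Section 3 proves the lower bounds for polytopes. Section 4 gives consequences and treats monotone DNF. All proofs are in the appendices.

## 2 Quiet Polytopes

**Preliminaries.** Let $L$ be a sufficiently large integer and $\omega_0$ a large absolute constant, fixed in the proof of Lemma 1. Set
$$s=L^8,\quad t=\Big\lfloor \frac{10^{-5}L}{\log L}\Big\rfloor,\quad \omega=\omega_0\log L,\quad \Lambda=10^6\omega,\quad p=e^{-4L},\quad \eta=e^{-L/50}.$$
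Note that $s^t\le e^{L/10^4}$. We treat two settings together.

- *Gaussian.* Here $\gamma$ is the standard Gaussian on $\mathbb R^s$, $u(z)=L(\|z\|^2/s-1)$ and $q(u)=1+\frac32u+2u^2>0$. A *cut of size $N$* is a union of $N$ open half-spaces.
- *Boolean.* Here $\gamma$ is uniform on $\{0,1\}^s$, $u(z)=L(2\sum_jz_j/s-1)$ and $q(u)=1+2u$. A *cut of size $N$* is the satisfying set of a monotone DNF with $N$ terms.

We abbreviate $q(u(z))$ to $q$. In both settings $\mathbb Ee^{\lambda u}\le e^{2\lambda^2L^2/s}$ for $|\lambda|\le s/(4L)$. Hence
$$\mathbb E e^{L^3|u|}\le15,\qquad \gamma(|u|>1/L)\le15e^{-L^2}.\tag{1}$$

Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ and $\Pi_t$ the orthogonal projection onto it. Let $\psi_1,\dots,\psi_M$ be its orthonormal Hermite or Walsh basis, so $M\le s^{2t}$. By hypercontractivity and duality,
$$\|\Pi_t\phi\|_2\le3^{t/2}\|\phi\|_{4/3}.\tag{2}$$

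**A polynomial from two-level profiles.** We want a cut of small measure $\mu$ whose low-order moments are close to those of $\mu q$. A suitable random half-space contains $z$ with probability roughly proportional to $e^{u(z)}$. A positive combination of such exponentials has positive derivatives of every order, so nothing cancels. Clusters of strongly overlapping half-spaces do better. They give probabilities proportional to $e^u\kappa(u)$, where $\kappa$ belongs to the family $\mathcal K$ consisting of
$$(1-a+ae^{\Lambda u})^{1/\Lambda},\ a\in[0,1]\quad\text{(Gaussian)},\qquad 1\ \text{ and }\ \frac1{1+e^{-\Lambda(u-c)}},\ |c|\le L\quad\text{(Boolean)}.$$
Every $\kappa\in\mathcal K$ satisfies $0\le\kappa\le e^{|u|}$.

**Lemma 1 (Profile decomposition).** *There is a nonnegative measure $\nu$ on $\mathcal K$, of mass at most $1$, such that*
$$\Big|q(u)-\tfrac14e^u-e^u\!\int\kappa(u)\,d\nu(\kappa)\Big|\le e^{-L}\qquad\text{for }|u|\le1/L.$$

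**Definition 2.** The *intensity* of a random cut $C$ is the function $z\mapsto p^{-1}\mathbb P[z\in C]$. A function $F$ is *realizable* if some random cut satisfies three conditions:

- its expected size is at most $2e^{4\Lambda L}$;
- its intensity is within $e^{-L/26}$ of $F$ in $L^2(\gamma)$;
- $\mathbb E\gamma(C)^2\le pe^{-L/3}$.

**Lemma 2 (Realizable intensities).** *For each $i\le M$, both functions $F_i^\pm=\frac12q\pm\frac\eta8e^u\psi_i$ are realizable.*

The perturbations $\pm\psi_i$ let us adjust every moment in both directions. A fixed point argument then removes the remaining error.

**Proposition 1 (Quiet set).** *Let $e^{-L/12}\le\mu\le e^{-L/13}$. There is a cut of size at most $e^{5\Lambda L}$ whose complement $K$ satisfies*
$$\Pi_t(\mathbf 1_K-e^{-\mu q})=0\quad\text{(Gaussian)},\qquad\|\Pi_t(\mathbf 1_K-e^{-\mu q})\|_2\le e^{-L^3}\quad\text{(Boolean)}.$$

## 3 Computational Lower Bounds in the SQ and Low-Degree Classes

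An SQ algorithm [Kea98] adaptively submits functions $\phi(x,y)\in[-1,1]$. It receives $\mathbb E\phi$ up to an adversarial error of at most $\tau$, called the tolerance.

For the LDP bound, consider a prior over polytopes $f$ and a reference law $\mathbb P_0$ of $(x,y)$. The two hypotheses are:

- $\mathbb H_1$: $n$ samples from the polytope model, with $f$ drawn from the prior.
- $\mathbb H_0$: $n$ samples from $\mathbb P_0$.

Let $\mathcal R_{\le D}$ be the projection of $d\mathbb H_1/d\mathbb H_0$, in $L^2(\mathbb H_0)$, onto the span of functions of at most $D$ samples. This span contains all polynomials of degree $D$. If $\|\mathcal R_{\le D}\|=1+o(1)$, no such polynomial weakly separates the hypotheses.

**Theorem 1 (Main Result).** *There is a constant $c>0$ with the following property. Put*
$$\Psi(r)=r^{c\log r/(\log\log r)^3},\qquad D(r)=r^{c/\log\log r}.$$
*For all large $r$ and all $d\ge r$, there are a prior over intersections of at most $r$ half-spaces in $\mathbb R^d$ and a law $\mathbb P_0$ with $x\sim\gamma_d$, such that:*

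1. *Every classifier has error at least $\frac12-o(1)$ under $\mathbb P_0$.*
2. *Suppose an SQ algorithm makes at most $e^{D(r)}$ queries of tolerance at least $1/\Psi(r)$. With probability $1-o(1)$ over $f$ and its coins, there are valid answers on which its output has error at least $\frac12-o(1)$.*
3. *If $n\le\Psi(r)$ and $D\le D(r)$, then $\|\mathcal R_{\le D}\|_{L^2(\mathbb H_0)}=1+o(1)$.*

By part 1, a learner with error $0.49$ would distinguish the hypotheses using held-out samples. So part 3 concerns a task that any learner solves. The algorithm of [KOS08] estimates Hermite coefficients and is an SQ algorithm. At $d=r$ and constant accuracy, the SQ complexity is therefore $r^{(\log r)^{1+o(1)}}$.

**The hard family.** Let $m$ be the power of $4$ in $[e^{L/25},4e^{L/25})$. Kerdock codes give $m/2+1$ orthonormal bases of $\mathbb R^m$ in which vectors from different bases have inner product $\pm m^{-1/2}$ [CCKS97]. List all their vectors as $v_1,\dots,v_J$, where $J=m(m+2)/2$.

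Let $K$ be the Gaussian quiet set with $\mu=(\log2)/J$. Arrange the first $ms$ input coordinates as a matrix $X\in\mathbb R^{m\times s}$. For an orthogonal $m\times m$ matrix $O$, define
$$f_O(X)=\prod_{j=1}^J\mathbf 1_K(X^\top Ov_j),\qquad\bar f(X)=\prod_{j=1}^Je^{-\mu q}(X^\top Ov_j).\tag{3}$$
The function $f_O$ is an intersection of at most $e^{6\Lambda L}$ half-spaces. The prior draws $O$ from Haar measure.

**Lemma 3 (Invariance).** *The function $\bar f$ does not depend on $O$. Moreover, $|\bar f-\frac12|\le1/L$ outside an event of probability at most $15Je^{-L^2}$.*

Let $\tilde f$ be $\bar f$ clipped to $[\frac14,\frac34]$. Under $\mathbb P_0$, the label is Bernoulli with mean $\tilde f(X)$. Let $R_O$ be the one-sample likelihood ratio of the model $f_O$ against $\mathbb P_0$.

The factors in (3) far outnumber the dimensions, so they are not independent. However, each factor is rarely far from $1$, and any few of them depend on nearly orthogonal subspaces. This allows us to exchange the factors one at a time. Put $\Delta=\mathbf 1_K-e^{-\mu q}$.

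**Lemma 4 (Replacement).** *Let $w_0,\dots,w_{J'}\in\mathbb R^m$, with $J'\le3J$, be unit vectors satisfying $|\langle w_i,w_j\rangle|\le m^{-1/4}$ for $i\ne j$. Put $z_j=X^\top w_j$. Let $1\le B\le L^2$, and let $a_j:\mathbb R^s\to[0,1]$ satisfy $\mathbb Ea_j\le B/J$. Then*
$$\Big|\mathbb E\Big[\Delta(z_0)\prod_{j\ge1}(1-a_j(z_j))\Big]\Big|\le3e^{6B}m^{-t/5}.$$

**Proposition 2 (Pairwise correlations).** *Let $\mathsf c(O,O')=\mathbb E_{\mathbb P_0}[(R_O-1)(R_{O'}-1)]$ and $\delta=m^{-t/10}$. Always $|\mathsf c|\le3$. For independent Haar $O,O'$, we have $|\mathsf c|\le\delta$ with probability at least $1-e^{-\sqrt m/3}$.*

## 4 Case Studies

### 4.1 Few Half-Spaces in High Dimension

At constant accuracy, the algorithm of [Vem10] runs in time $\mathrm{poly}(d)$ for up to $\exp(O(\sqrt{\log d}))$ half-spaces. Substituting into Theorem 1 shows that this range is nearly the largest possible.

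**Corollary 1.** *Let $r=\lceil\exp(\sqrt{\log d}\,(\log\log d)^2)\rceil$. No SQ algorithm with $\mathrm{poly}(d)$ queries of tolerance $1/\mathrm{poly}(d)$ learns polytope models with $r$ facets to error $0.49$.*

### 4.2 Monotone DNF

In the Boolean setting $q$ is linear. A hidden partition of the coordinates can then take the place of the design.

**Theorem 2 (Monotone DNF).** *Let $\Psi$ be as in Theorem 1, with $c$ small enough. For all large $r$ and all $d\ge r$, there is a prior over monotone DNF formulas on $\{0,1\}^d$, with at most $r$ terms, such that the following holds for uniform inputs. Suppose an SQ algorithm makes at most $\Psi(r)$ queries of tolerance at least $1/\Psi(r)$. With probability $1-o(1)$, there are valid answers on which its output has error at least $\frac12-o(1)$.*

## 5 Conclusions

For intersections of half-spaces, the generative leap gives the dependence on $d$, while the dependence on $r$ is quasi-polynomial in the SQ and LDP classes. The same SQ lower bound holds for monotone DNF.

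Three limits should be noted. First, a factor $(\log\log r)^3$ separates the exponents of the upper and lower bounds. Second, the bounds hold for restricted classes of algorithms, and low-degree bounds do not imply hardness in full generality [Mao26]. A reduction from a standard assumption remains open. Third, our obstruction lies in fitting the link once the index space is known. It does not settle the conjecture of [DLB25] that subspace recovery for a particular non-convex link costs $d\,e^{\Omega(r)}$ samples.

## References

- [BBH+21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.
- [BFJ+94] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
- [BRV13] A. Bondarenko, D. Radchenko, M. Viazovska. Optimal asymptotic bounds for spherical designs. Ann. of Math., 2013.
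- [CCKS97] A. Calderbank, P. Cameron, W. Kantor, J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. London Math. Soc., 1997.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv, 2024.
- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DLB25] A. Damian, J. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv, June 2025.
- [DV21] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021.
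- [Fel12] V. Feldman. Learning DNF expressions from Fourier spectrum. COLT 2012.
- [FGR+17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.
- [FLS11] V. Feldman, H. Lee, R. Servedio. Lower bounds and hardness amplification for learning shallow monotone formulas. COLT 2011.
- [HSSV22] D. Hsu, C. Sanford, R. Servedio, E. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. COLT 2022.
- [HW55] I. Hirschman, D. Widder. *The Convolution Transform.* Princeton, 1955.
- [JLSW11] J. Jackson, H. Lee, R. Servedio, A. Wan. Learning random monotone DNF. Discrete Appl. Math., 2011.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- [KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.
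- [KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [LM26] H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- [Mao26] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- [Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. GAFA Seminar Notes, 2003.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge, 2014.
- [Rue87] D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. Comm. Math. Phys., 1987.
- [Ser04] R. Servedio. On learning monotone DNF under product distributions. Inform. and Comput., 2004.
- [Szö09] B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. ALT 2009.
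- [Tal96] M. Talagrand. How much are increasing sets positively correlated? Combinatorica, 1996.
- [TDD+24] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- [Tie24] S. Tiegel. Improved hardness results for learning intersections of halfspaces. COLT 2024.
- [Vem10] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. FOCS 2010.
- [Ver90] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. COLT 1990.

## A Proofs of Section 2

### Proof of Lemma 1

Let $H(u)=e^{-u}q(u)$, so $H(0)=1$.

- In the Gaussian setting put $\alpha=1/\Lambda$ and $G=H''-H'$. Then $H'(0)=\frac12$ and $G(0)=\frac32$.
- In the Boolean setting put $\alpha=0$ and $G=H'$. Then $G(0)=1$.

Define
$$k(u)=\Lambda(1-\alpha)e^{\Lambda u}(1+e^{\Lambda u})^{\alpha-2},\qquad\chi_0(u)=\min\{1,L\operatorname{sech}^2(\omega u)\}.$$
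We first find a function $\lambda\ge0$ such that
$$\lambda=O(\chi_0),\qquad\int\lambda(c)e^{|c|}dc\le\tfrac1{16},\qquad|k*\lambda-G|\le e^{-3L}\ \text{ on }[-1/L,1/L].\tag{4}$$
The implicit constants in Steps 1 and 2 do not depend on $\omega_0$.

*Step 1: an analytic cutoff.* Let $\chi(u)=1-\tanh^{2L}(\omega u)$. On the real line, $\chi_0/2\le\chi\le\chi_0$. On the strip $|\operatorname{Im}u|\le1/(2\omega)$ we have $|\tanh\omega u|\le1$ and $|\cosh\omega u|^2\ge\frac12\cosh^2(\omega\operatorname{Re}u)$. Since $|1-w^L|\le\min\{2,L|1-w|\}$ for $|w|\le1$, it follows that $|\chi(u)|\le2\chi_0(\operatorname{Re}u)$ on the strip.

As $\chi_0(x)\le\min\{1,4Le^{-2\omega|x|}\}$, we get $|u\chi(u)|=O(1/\omega_0)$ on the strip and $\int\chi_0(c)e^{|c|}dc=O(1/\omega_0)$. Take $\omega_0$ large enough that $|G(u\chi(u))-G(0)|\le G(0)/2$ on the strip, and set
$$\tilde G(u)=\chi(u)\,G(u\chi(u)).$$
For real $x$, $\frac14G(0)\chi_0(x)\le\tilde G(x)\le\frac32G(0)\chi_0(x)$. The function $\log\chi_0$ is $2\omega$-Lipschitz. So $|\tilde G|\le33\tilde G(x)$ on the disc of radius $1/(2\omega)$ about $x$, and Cauchy's estimate gives
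$$|\tilde G^{(l)}(x)|\le33\,l!\,(2\omega)^l\,\tilde G(x).\tag{5}$$
On $[-1/L,1/L]$ we have $1-\chi\le(\omega/L)^{2L}$, and therefore $|\tilde G-G|\le e^{-3L}$ there.

*Step 2: deconvolution.* For imaginary $\zeta$, the Beta integral gives $\int e^{-\zeta\Lambda u}k(u)\,du=1/E(\zeta)$, where
$$E(\zeta)=\frac{\Gamma(1-\alpha)}{\Gamma(1-\zeta)\Gamma(1-\alpha+\zeta)}=\prod_{j\ge1}\Big(1+\frac{\zeta(\alpha-\zeta)}{j(j-\alpha)}\Big)=1+\sum_{l\ge1}b_l\zeta^l.$$
For complex $\zeta$, the product formula for $\sinh$ gives
$$|E(\zeta)|\le\prod_j\big(1+2(|\zeta|+1)^2/j^2\big)\le e^{5(|\zeta|+1)}.$$
Cauchy's estimate at radius $l/5$ then yields $l!\,|b_l|\le e^514^l$. Put
$$\lambda=\tilde G+\sum_{l\ge1}b_l\Lambda^{-l}\tilde G^{(l)}.$$
By (5), the sum is bounded absolutely by $33e^5\sum_{l\ge1}(28\cdot10^{-6})^l\,\tilde G\le\tilde G/2$. Thus $\tilde G/2\le\lambda\le3\tilde G/2$, and the series converges in $L^1$. Taking Fourier transforms term by term shows $k*\lambda=\tilde G$. This proves (4) when $\omega_0$ is large.

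*Step 3: the Gaussian setting.* Let $\kappa_c(u)=(1+e^{\Lambda(u-c)})^{1/\Lambda}$. Differentiation gives $\kappa_c''-\kappa_c'=k(\cdot-c)$ and $0\le\kappa_c'(0)\le\kappa_c(0)\le2e^{|c|}$. Choose $A,A'$ so that
$$\tilde H(u)=A+A'e^u+\int\kappa_c(u)\lambda(c)\,dc$$
has $\tilde H(0)=1$ and $\tilde H'(0)=\frac12$. By (4), $A,A'\ge\frac38$.

The difference $w=\tilde H-H$ solves $w''-w'=k*\lambda-G$ with $w(0)=w'(0)=0$. So $|w|\le e^{-3L}$ on $[-1/L,1/L]$. The functions $1$, $e^u$ and $\kappa_c/\kappa_c(0)$ lie in $\mathcal K$ and equal $1$ at zero. Hence $\tilde H-\frac14=\int\kappa\,d\nu$ for a nonnegative measure $\nu$ of mass $\frac34$. Multiplying by $e^u$ gives the claim.

*Step 4: the Boolean setting.* Now let $\kappa_c(u)=1/(1+e^{-\Lambda(u-c)})$, so $\kappa_c'=k(\cdot-c)$. Choose $A\in[\frac{15}{16},1]$ so that $\tilde H=A+\int\kappa_c\lambda(c)\,dc$ has $\tilde H(0)=1$. As before, $|\tilde H-H|\le e^{-3L}$ on $[-1/L,1/L]$. By (4), restricting the integral to $|c|\le L$ changes it by at most $e^{-3L}$. The resulting measure $\nu$ has mass at most $A-\frac14+\frac1{16}\le1$. ∎

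### Proof of Lemma 2

We construct two kinds of random cuts:

- (a) for each $\kappa\in\mathcal K$, one with intensity $e^u\kappa(u)$;
- (b) for each $i$ and each sign, one with intensity $\frac12e^u(1\pm\eta\psi_i)$.

Each intensity will be correct up to an $L^2$ error that is uniformly $o(e^{-L/26})$. Each cut will satisfy the size bound and $\mathbb E\gamma(C)^2=O(pe^{-L/2})$.

This suffices. Use (b) with probability $\frac14$, use (a) with $\kappa$ drawn from the sub-probability measure $\nu/2$, and otherwise use the empty cut. By Lemma 1 on $\{|u|\le1/L\}$, and by (1) on its complement, the mixture realizes $F_i^\pm$. Put $\beta=2L/s$.

*Gaussian cuts.* Draw $g_0\sim N(0,\beta I_s)$ and let $W_0(z)=e^{\langle g_0,z\rangle-L}$. Then $\mathbb EW_0=e^u$ and $\mathbb EW_0^2=e^{4u+2L}$.

Let $\theta\in[0,1]$ be a function of $g_0$. Let $Y$ be an independent random function that is a maximum of finitely many exponentials of affine functions and satisfies $\mathbb EY(z)^2\le2e^{2|u|}$. Let $V$ be independent and uniform on $(0,1)$. Then
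$$C=\{z:\ p\,\theta\,W_0(z)Y(z)>V\}$$
is a cut, with at most one half-space for each term of the maximum. We have $\mathbb P[z\in C]=\mathbb E\min\{1,p\theta W_0Y\}$, and $0\le x-\min\{1,x\}\le x^2$ for $x\ge0$. So the intensity differs from $\mathbb E[\theta W_0]\,\mathbb EY$ by at most $2e^{-2L}e^{6|u|}$.

Next, for $z''=(z+z')/\sqrt2$,
$$\mathbb P[z,z'\in C]\le p\,\mathbb E\sqrt{W_0(z)W_0(z')}\ \mathbb E\sqrt{Y(z)Y(z')}\le p\,e^{(u(z'')-L)/2}\sqrt{\mathbb EY(z)\,\mathbb EY(z')}.$$
For independent $z,z'\sim\gamma$ we have $z''\sim\gamma$. Cauchy–Schwarz and (1) give $\mathbb E\gamma(C)^2=O(pe^{-L/2})$.

For (a), take $\theta=1$, $\alpha=1/\Lambda$ and $N_0=\lceil e^{4\Lambda L}\rceil$. Draw independent $g_1,\dots,g_{N_0}\sim N(0,\Lambda\beta I_s)$ and standard exponentials $\mathcal E_0,\dots,\mathcal E_{N_0}$. Put $W_j(z)=e^{\langle g_j,z\rangle-\Lambda L}$ and
$$Y(z)=\frac1{\Gamma(1-\alpha)}\max\Big\{\frac{1-a}{\mathcal E_0},\ \max_{j\ge1}\frac{aW_j(z)}{N_0\mathcal E_j}\Big\}^{\alpha}.$$
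Given the $g_j$, the maximum has the law of $Z/\mathcal E_0$, where $Z=1-a+\frac a{N_0}\sum_{j\ge1}W_j(z)$. Therefore $\mathbb EY=\mathbb EZ^\alpha$. Also $(\mathbb EZ)^\alpha=\kappa(u)$, and Jensen's inequality gives $\mathbb EY^2\le2\kappa(u)^2$.

Using $|x^\alpha-1|\le|x-1|$ and $\mathbb EW_1^2/(\mathbb EW_1)^2=e^{2\Lambda(u+L)}$, we obtain
$$|\mathbb EZ^\alpha-\kappa(u)|\le\kappa(u)\,\mathbb E\Big|\frac Z{\mathbb EZ}-1\Big|\le e^{|u|}e^{\Lambda(u-L)}.$$
By (1), the total error in the intensity is $O(e^{-2L})$ in $L^2$.

For (b), take $Y=1$. Let $\sigma^2=\beta+\beta^2$ and $\rho=\beta/\sigma\ge s^{-1/2}$. Set $P(g)=\rho^{-\deg\psi_i}\psi_i(g/\sigma)$. Gaussian tilting gives $\mathbb E[W_0(z)\phi(g_0)]=e^u\,\mathbb E\phi(g_0+\beta z)$. Moreover $(g_0+\beta z)/\sigma$ has the law of $\rho z+\sqrt{1-\rho^2}\,g$ with $g\sim\gamma$. Hence $\mathbb E[W_0P(g_0)]=e^u\psi_i$.

Take $\theta=\frac12(1\pm\operatorname{clip}(\eta P(g_0)))$, where the clipping is to $[-1,1]$. Since $|x-\operatorname{clip}x|\le x^2$, clipping changes the intensity in $L^2$ by at most
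$$\eta^2\|e^u\|_4\,s^t\|\psi_i\|_8^2=O(\eta^2(7s)^t)=o(e^{-L/26}).$$

*Boolean cuts.* Let $T_\beta$ be the random conjunction that includes each variable independently with probability $\epsilon=1-e^{-\beta}$. Then
$$\mathbb P[z\in T_\beta]=e^{u-L},\qquad\mathbb E\gamma(T_\beta)^2=(1-\tfrac34\epsilon)^s\le2e^{-3L/2}.$$
Each cut below is a subset of $T_\beta$. We keep it with probability $pe^L$ and otherwise replace it by the empty cut. This gives the bound on $\mathbb E\gamma(C)^2$.

For (a) with $\kappa=1$, use $T_\beta$ itself. For the other profiles use $T_\beta\wedge\bigvee_{j\le N_0}T^{(j)}_{\Lambda\beta}$, with independent conjunctions. Here $N_0$ is geometric on $\{0,1,\dots\}$ with mean $e^{\Lambda(L-c)}\le e^{2\Lambda L}$. This is a monotone DNF with $N_0$ terms. Since $\mathbb E(1-v)^{N_0}=1/(1+v\,\mathbb EN_0)$, its intensity is exactly $e^u\kappa(u)$.

For (b), write $\psi_i=\prod_{j\in S}(2z_j-1)$. Let $b_j$ indicate that variable $j$ occurs in $T_\beta$, and put $P=\prod_{j\in S}(2b_j/\epsilon-1)$. Checking $z_j=0$ and $z_j=1$ gives
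$$\mathbb E[(2b_j/\epsilon-1)\mathbf 1(b_j\le z_j)]=(2z_j-1)\,\mathbb P[b_j\le z_j].$$
So $\mathbb E[P\,\mathbf 1_{T_\beta}(z)]=e^{u-L}\psi_i(z)$. Also $\eta|P|\le\eta s^t\le1$. Retaining $T_\beta$ with the further probability $\frac12(1\pm\eta P)$ gives (b) exactly. ∎

### Proof of Proposition 1

*Partial cuts.* For each cut $C$ we fix an $L^2$-continuous path of functions from $0$ to $\mathbf 1_C$, indexed by $[0,1]$ and lying between $0$ and $\mathbf 1_C$.

- In the Gaussian setting, lower all thresholds from $+\infty$ to their true values.
- In the Boolean setting, intersect $C$ with $\{z:\sum_j2^{j-1}z_j\ge l\}$ for $l=2^s,\dots,0$, and interpolate linearly. Each of these threshold sets is a monotone DNF with at most $s+1$ terms. Consecutive ones differ in one point.

*The family $h_\xi$.* Let $N=2\mu/(pM)$. For each pair $(i,\pm)$, draw a list of $\lceil N\rceil$ independent cuts realizing $F_i^\pm$. Given $\xi=\sum_i\xi_i\psi_i$ with $\|\xi\|_2\le1$, select the first $N(1\pm\xi_i)/2$ cuts of list $(i,\pm)$, using a partial cut for the fractional part. Let $h_\xi$ be the pointwise maximum of all selected functions. It is continuous in $\xi$.

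We claim that some outcome of the lists satisfies, for all such $\xi$,
$$\Big\|\Pi_t\Big(h_\xi-(1-e^{-\mu q})-\frac{\mu\eta}{4M}e^u\xi\Big)\Big\|_2\le\mu e^{-L/30}.\tag{6}$$
Since $\|F_i^\pm\|_2=\frac12+o(1)$, each random cut has $\|\mathbb P[\,\cdot\in C]\|_2\le p$. There are three sources of error.

*Means.* We have
$$p\sum_{i,\pm}\frac{N(1\pm\xi_i)}2F_i^\pm=\mu q+\frac{\mu\eta}{4M}e^u\xi.$$
Replacing each $F_i^\pm$ by the true intensity, and rounding the counts down, costs $O(\mu e^{-L/26}+Mp)$. Replacing $\mu q$ by $1-e^{-\mu q}$ costs $O(\mu^2)$.

*Fluctuations.* By (2), any function between $0$ and $\mathbf 1_C$ has projection of squared norm at most $3^t\gamma(C)^{3/2}$. Moreover,
$$\mathbb E\gamma(C)^{3/2}\le\sqrt{\mathbb E\gamma(C)\,\mathbb E\gamma(C)^2}\le pe^{-L/6}.$$
Consider the centered partial sums of $\Pi_t\mathbf 1_C$ along one list. By Doob's inequality, their largest norm has expectation $O(3^{t/2}\sqrt\mu\,e^{-L/12})$. The largest projection of a partial cut in the list obeys the same bound, because a maximum of squares is at most their sum. Summing over the $2M$ lists and using $\mu\ge e^{-L/12}$ gives $O(\mu M3^{t/2}e^{-L/24})$.

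*Overlaps.* Let $n(z)$ count the drawn cuts that contain $z$. The sum of the selected functions exceeds their maximum by at most $(n(z)-1)_+$. By independence, $\mathbb E(n-1)_+^{4/3}\le\mathbb En(n-1)\le(\mathbb En)^2$ at each $z$. Also $\|\mathbb En\|_2\le8\mu$. By (2), the expected cost is $O(3^{t/2}\mu^{3/2})=O(\mu3^{t/2}e^{-L/26})$.

All these bounds are uniform in $\xi$ and are $o(\mu e^{-L/30})$. By Markov's inequality, some outcome satisfies (6) and has total size $O(e^{4L}e^{4\Lambda L})$. Fix it.

*The fixed point.* Let $\Phi(\xi)=\Pi_t(h_\xi-1+e^{-\mu q})$. If $\|\xi\|_2=1$, then (1) and $\|\xi\|_4^2\le3^t$ give $\mathbb E[e^u\xi^2]\ge\frac12$. Hence
$$\langle\Phi(\xi),\xi\rangle\ge\frac{\mu\eta}{8M}-\mu e^{-L/30}>0.$$
By Brouwer's theorem, $\Phi$ vanishes at some $\xi$ in the ball.

In the Gaussian setting, $h_\xi$ is the indicator of the required cut. In the Boolean setting, round each partial cut down. This changes $h_\xi$ in at most $2M$ points, so by at most $(2M2^{-s})^{1/2}\le e^{-L^3}$ in $L^2$. In both cases the size is at most $e^{5\Lambda L}$. ∎

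## B Proofs of Section 3

### Proof of Lemma 3

For each $i$ we have $\sum_j\langle v_i,v_j\rangle^4=1+\frac m2\cdot m\cdot m^{-2}=\frac32$. Let $v$ be uniform on the unit sphere. Then
$$\Big\|\frac1J\sum_jv_j^{\otimes4}-\mathbb Ev^{\otimes4}\Big\|^2=\frac3{2J}-\frac3{m(m+2)}=0.$$
Contracting two indices shows that the second moments agree as well. The function $v\mapsto q(u(X^\top v))$ is an even polynomial of degree four. Its average over the vectors $Ov_j$ therefore equals its spherical average, for every $O$.

Finally, $\bar f=2^{-\bar q}$, where $\bar q$ is this average. If all $|u(X^\top v_j)|\le1/L$, then $|\bar q-1|\le2/L$ and $|\bar f-\frac12|\le1/L$. Apply (1) and a union bound. ∎

### Proof of Lemma 4

Let $\ell=L^3$ and $Q=L^5$, so that $J^{\ell/Q}\le2$. For $T\subseteq\{1,\dots,J'\}$ put $A_T=\prod_{j\in T}a_j(z_j)$.

Suppose $|T|<\ell$ and $j\notin T$. The Gram matrix of $(w_i)_{i\in T}$ is at least $\frac12I$. So the projection of $w_j$ onto their span has norm $\rho\le\sqrt{2\ell}\,m^{-1/4}$. Consequently $\mathbb E[\phi(z_j)\mid(z_i)_{i\in T}]$ equals $U_\rho\phi$ evaluated at a standard Gaussian vector. As $0\le A_T\le1$, Hölder's inequality gives
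$$|\mathbb E[\phi(z_j)A_T]|\le\|U_\rho\phi\|_Q\,(\mathbb EA_T)^{1-1/Q}.\tag{7}$$

First take $\phi=a_j$. Since $\rho\le1/Q$, hypercontractivity gives $\|U_\rho a_j\|_Q\le\|a_j\|_{1+1/Q}\le(B/J)^{1-1/Q}$. Induction on $|T|$ using (7) yields
$$\mathbb EA_T\le(2B/J)^{|T|}\qquad(|T|\le\ell).$$

Next take $\phi=\Delta$. It is bounded by $1$ and orthogonal to $\mathcal P_t$, so
$$\|U_\rho\Delta\|_Q\le\|U_{\rho\sqrt Q}\Delta\|_2\le(\rho\sqrt Q)^{t}\le m^{-t/5}.$$
Thus $|\mathbb E[\Delta(z_0)A_T]|\le2m^{-t/5}(2B/J)^{|T|}$ for $|T|<\ell$.

The Bonferroni inequalities give, pointwise,
$$\Big|\prod_{j\ge1}(1-a_j(z_j))-\sum_{|T|<\ell}(-1)^{|T|}A_T\Big|\le\sum_{|T|=\ell}A_T.$$
There are at most $(3J)^i/i!$ sets of size $i$. The expectation in the lemma is therefore at most $2e^{6B}m^{-t/5}+(6B)^\ell/\ell!$ in absolute value. The last term is at most $e^{-L^3}\le m^{-t/5}$. ∎

### Proof of Proposition 2

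Direct computation gives
$$\mathsf c(O,O')=\mathbb E\,\frac{(f_O-\tilde f)(f_{O'}-\tilde f)}{\tilde f(1-\tilde f)},$$
and the integrand is at most $3$ in absolute value.

Call $O,O'$ *incoherent* if $|\langle Ov_i,O'v_j\rangle|\le m^{-1/4}$ for all $i,j$. For fixed $O$ and Haar $O'$, the spherical cap bound shows that this fails with probability at most $2J^2e^{-\sqrt m/2}\le e^{-\sqrt m/3}$. Fix an incoherent pair, and choose $O''$ incoherent with both.

Let $0\le k\le L^2-1$ be an integer. By Lemma 3 we may express $\bar f$ in any frame. With $z_j=X^\top Ov_j$,
$$f_O-\bar f=\sum_{j=1}^J\Delta(z_j)\prod_{i<j}\mathbf 1_K(z_i)\prod_{i>j}e^{-\mu q}(z_i).$$
Write both terms of $f_{O'}-\bar f$ as products in the frame $O'$, and write $\bar f^k$ as a product in the frame $O''$. We have $\mathbb E(1-e^{-k\mu q})\le k\mu\,\mathbb Eq\le k/J$ and $\gamma(K^c)=\mathbb E(1-e^{-\mu q})\le1/J$. So Lemma 4 applies with $B=k+1$ to each of the $2J$ resulting products, and
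$$\big|\mathbb E[(f_O-\bar f)(f_{O'}-\bar f)\bar f^k]\big|\le6Je^{6(k+1)}m^{-t/5}.\tag{8}$$

Let $n_0=\lceil L^2/\log^2L\rceil$ and $S(v)=4\sum_{i<n_0}(2v-1)^{2i}$. This polynomial has degree below $2n_0$, and its coefficients have absolute sum at most $4\cdot9^{n_0}$.

On the event $|\bar f-\frac12|\le1/L$ we have $\tilde f=\bar f$, and $S(\bar f)$ is within $8(2/L)^{2n_0}\le m^{-t/5}$ of $1/(\bar f(1-\bar f))$. Off this event $|S(\bar f)|\le4n_0$, because $0\le\bar f\le1$. Combining (8) with Lemma 3,
$$|\mathsf c(O,O')|\le Je^{O(n_0)}m^{-t/5}+O(n_0Je^{-L^2}).$$
Since $t\log m=\Theta(L^2/\log L)$, while $n_0+\log J=o(L^2/\log L)$, the right side is at most $m^{-t/10}$. ∎

### Proof of Theorem 1

Take the largest $L$ with $e^{6\Lambda L}\le r$. Then $ms\le r\le d$, and
$$\log m=\Theta\Big(\frac{\log r}{\log\log r}\Big),\qquad\log\frac1\delta=\Theta\Big(\frac{\log^2r}{(\log\log r)^3}\Big).$$
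Put $\tau=\sqrt{2\delta}$. Choose $c$ small enough that $\Psi(r)\le1/\tau$ and $D(r)\le m^{1/3}$. The unused input coordinates do not affect the likelihood ratios. Part 1 follows from Lemma 3.

*Part 2.* Fix a query $\phi$. Its expectation under the model $f_O$ exceeds its expectation under $\mathbb P_0$ by $\langle\phi,R_O-1\rangle$, with the inner product taken in $L^2(\mathbb P_0)$. Let $\mathcal B$ be the set of $O$ where this is larger than $\tau$, and let $b$ be its Haar measure. Cauchy–Schwarz and Proposition 2 give
$$2\delta b^2\le\big\|\mathbb E_O[\mathbf 1_{\mathcal B}(O)(R_O-1)]\big\|^2\le\delta b^2+3e^{-\sqrt m/3}.$$
The same holds for $-\phi$. So $\mathbb E_{\mathbb P_0}\phi$ is a valid answer outside a set of $O$ of measure at most $e^{-\sqrt m/7}$.

Fix the algorithm's coins and answer every query according to $\mathbb P_0$. The queries and the output $h$ then do not depend on $O$. Add the query $\mathbf 1(h(x)\ne y)$. By a union bound over at most $e^{m^{1/3}}+1$ queries, all answers are accurate to within $\tau$ with probability $1-o(1)$. In that case part 1 shows that $h$ has error at least $\frac12-o(1)$.

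*Part 3.* Expand $\mathbb E_O\prod_{i\le n}\big(1+(R_O(x_i,y_i)-1)\big)$ over subsets of the samples. The terms are mutually orthogonal. Those involving more than $D$ samples are orthogonal to every function of at most $D$ samples. Hence
$$\|\mathcal R_{\le D}\|^2-1=\sum_{j=1}^D\binom nj\,\mathbb E\,\mathsf c(O,O')^j\le\sum_{j\ge1}(n\delta)^j+D(3n)^De^{-\sqrt m/3}.$$
This is $o(1)$, because $n\delta\le\sqrt\delta$ and $D\log(3n)\le m^{1/3}L^2$. ∎

## C Proofs of Section 4

### Proof of Theorem 2

Choose $L$ as in the proof of Theorem 1. Now put $m=\lceil e^{2L/25}\rceil$ and $\mu=(\log2)/m$, and let $K$ be the Boolean quiet set.

Arrange $ms\le r$ of the variables in an $m\times s$ array. Let $\sigma$ consist of an independent uniform permutation of each column. The rows of the permuted array form blocks $z_1,\dots,z_m\in\{0,1\}^s$. Define
$$f_\sigma=\prod_j\mathbf 1_K(z_j),\qquad\bar f=\prod_je^{-\mu q}(z_j)=2^{-1-2\bar u},\qquad\bar u=\frac1m\sum_ju(z_j).$$
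Then $1-f_\sigma$ is a monotone DNF with at most $r$ terms, and learning it is equivalent to learning $f_\sigma$. The average $\bar u$ depends only on the number of ones in the array, so $\bar f$ does not depend on $\sigma$. By (1) and Jensen's inequality, $\|\bar f-\frac12\|_2=o(1)$.

We claim that every fixed function $g$ satisfies
$$\mathbb E_\sigma\langle g,f_\sigma-\bar f\rangle^2=O(m^{-t/2})\,\|g\|_2^2.\tag{9}$$

Let $\phi=\mathbf 1_K-\Pi_t(\mathbf 1_K-e^{-\mu q})$ and $f'_\sigma=\prod_j\phi(z_j)$. The blocks are independent, so telescoping gives $\|f_\sigma-f'_\sigma\|_2\le2me^{-L^3}$.

Fourier coefficients factor over the blocks, and $\phi$ agrees with $e^{-\mu q}$ up to degree $t$. So $f'_\sigma-\bar f$ has Fourier support on sets $T$ with more than $t$ elements in some block. Call these sets *bad*. We treat large and small sets separately.

*Large sets.* Let $\psi$ be $\phi$ or $e^{-\mu q}$. Then $\operatorname{Var}\psi=O(1/m)$ and $\|\psi\|_2^2\le1+O(1/m)$. In particular $\|f'_\sigma-\bar f\|_2=O(1)$. A set with $|T|>L^{11}$ inside the array meets at least $\ell=L^3$ blocks. The Fourier weight of $\prod_j\psi(z_j)$ on such sets is at most
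$$\binom m\ell(\operatorname{Var}\psi)^\ell\,\|\psi\|_2^{2(m-\ell)}\le\frac{e^{O(\ell)}}{\ell!}\le e^{-L^3}.$$

*Small sets.* Any $t+1$ given positions lie in one block with probability at most $m^{-t}$. So a fixed $T$ with $|T|\le L^{11}$ is bad with probability at most $L^{11(t+1)}m^{-t}\le m^{-t/2}$. The expected Fourier weight of $g$ on small bad sets is therefore at most $m^{-t/2}\|g\|_2^2$.

Applying Cauchy–Schwarz to each part proves (9).

Every query has the form $g_0(x)+y\,g(x)$ with $|g|\le2$. Answer it by $\mathbb E[g_0+\bar fg]$, which does not depend on $\sigma$. By (9) and Markov's inequality, this answer is within $m^{-t/8}$ of the truth except with probability $O(m^{-t/4})$.

Choose $c$ so that $\Psi(r)\le m^{t/8}$. Fix the coins, and take a union bound over the queries together with the query $\mathbf 1(h(x)\ne y)=h+y(1-2h)$ for the output $h$. With probability $1-o(1)$, all answers are valid and the error of $h$ is at least
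$$\mathbb E[h+\bar f(1-2h)]-m^{-t/8}\ge\tfrac12-\|\bar f-\tfrac12\|_2-m^{-t/8}=\tfrac12-o(1).\qquad∎$$
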